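# The Scope and the Price of Transforming Conditional Density Estimation Into a Single Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reisach, Collier, Luedtke and Chambaz (2025) estimate a conditional density by expanding each observation into $M$ regression rows and running least squares once. We study all transformations of this kind, for a response in $[0,1]^d$ resolved into $k=h^{-d}$ cells.

First, we determine which losses they can reproduce. The divergence of a proper scoring rule with continuous entropy is the excess risk of such a regression if and only if the rule never prefers a noisier covariate, in the sense of Körner and Marton. A separable Bregman divergence between densities qualifies at every resolution if and only if its generator is operator convex.

Second, we determine how many rows are needed. For least squares, the best factor in front of the likelihood rate $\log|\mathcal F|/n$ in squared $L^1$ error, valid for all finite well-specified models $\mathcal F$ and all $n$, is of order $1+(\log k)/M$. An explicit transformation with binary targets achieves it. No transformation whose targets have finite fourth moments does better, even with dependent rows.

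Third, for targets in $[0,1]$, the best factor converting the excess risk of an arbitrary regressor into squared $L^1$ error is of order $\log k$.

## 1 Introduction

Conditional density estimation asks for the whole law of a response $Y$ given covariates $X$. It is needed whenever spread, skewness or several modes matter, as in forecasting, causal inference and generative modelling.

When $X$ is high-dimensional, many of the most successful tools are built for regression. It is therefore attractive to rewrite the data so that one least-squares fit delivers the conditional density. The method *condensité* of Reisach et al. (2025) does this. For each observation it draws $M$ uniform auxiliary points $Y'$ and regresses the kernel value $K_h(Y-Y')$ on $(X,Y')$.

Their excess risk bound is of order $h^{-2}n^{-1/2}$ and does not involve $M$, while their experiments indicate that $M$ must grow as $h$ shrinks. They leave open the role of $M$ and the treatment of multivariate responses.

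Kernel targets are one choice among many. Basis expansions, hazard regressions, noise-contrastive estimation with squared loss and denoising all turn an observation into regression rows. This raises two questions about the approach as a whole. Which notions of error can a single regression measure? And how large must $M$ be, under the best transformation, for least squares to compete with maximum likelihood?

**Contribution.** We answer both questions for responses resolved into $k$ cells.

- Theorem 1 characterizes the proper scoring rules with continuous entropy that a single regression can reproduce.
- Theorem 2 gives a transformation under which least squares attains the likelihood rate over finite well-specified models, up to a factor of order $1+(\log k)/M$. It also bounds the error of an arbitrary regressor.
- Theorem 3 shows that both bounds are optimal in the worst case, for targets with finite fourth moments and targets in $[0,1]$ respectively.

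In this sense, order $d\log(1/h)$ rows per observation are necessary and sufficient for a $d$-dimensional response.

Section 2 reviews earlier work. Section 3 sets up the problem and states the results, and Section 4 describes the computations. Sections 5 and 6 discuss the findings. The proofs are in Appendices B–D.

## 2 Related Literature

We draw on three lines of work: particular regression formulations, the theory of scoring rules, and learning reductions.

**Regression-based approaches.** Kernel targets go back to Fan, Yao and Tong (1996). Díaz Muñoz and van der Laan (2011) regress bin hazards, and Izbicki and Lee (2017) regress basis functions. Auxiliary draws from a reference law are used by Gutmann and Hyvärinen (2012) and Germain (2026). Each of these works studies a particular construction.

Our benchmark is maximum likelihood. Over a finite well-specified class $\mathcal F$, its squared $L^1$ risk is $O(\log|\mathcal F|/n)$ with no bound on the densities (Zhang, 2006). See Bilodeau, Foster and Roy (2023) for general classes.

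**Scoring rules and information.** Proper scoring rules correspond to concave entropies (Gneiting and Raftery, 2007). Concavity amounts to monotonicity under garbling of the covariate (Blackwell, 1953). The minimum mean squared error is concave in the prior (Wu and Verdú, 2012), and Shannon entropy is an integral of such errors (Guo, Shamai and Verdú, 2005). We know of no earlier description of all the entropies that arise in this way.

Our description uses the less noisy order of Körner and Marton (1977), in the $\chi^2$ form due to Makur and Polyanskiy (2018). Operator convexity entered the study of channels through Choi, Ruskai and Seneta (1994).

**Reductions.** Error-correcting output codes are due to Dietterich and Bakiri (1995). Langford and Beygelzimer (2005) and Beygelzimer et al. (2009) use codes and trees to bound squared errors of class probabilities by an excess regression risk. For squared $L^1$ error, the binary tree loses a factor of order $\log^2k$.

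In diffusion models, injected Gaussian noise lets squared error control the distance to a smoothed law (see Chen et al., 2023). Foster, Block and Misra (2024) show that log-loss fitting of sequences need not compound errors along the sequence.

**Placing our contribution.** Our construction combines output codes with the noise injection of diffusion models. We cap the noise, so that it causes no bias. The main novelty lies in the statements about all transformations: the characterization, and the lower bound on $M$. The latter treats least squares as rational approximation of the logarithm. Its basic tool, that a rational function yields a kernel of finite rank, is classical (see Peller, 2003).

## 3 Method

We first define the class of transformations and our construction, and then state the results. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

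### 3.1 Overview

**Setting and objective.** Divide $[0,1]^d$ into $k=h^{-d}=2^L$ equal cells, labelled by $\{0,1\}^L$. From now on $Y$ is the label of the cell containing the response. Let $\Delta$ be the set of laws on the labels, and $\Delta^\circ$ the laws with full support.

We observe independent copies $(X_i,Y_i)_{i\le n}$ of $(X,Y)$, where $X$ takes values in an arbitrary measurable space. The target is the conditional law $p^\star(\cdot|x)\in\Delta$, and the error of an estimate is
$$
\mathrm{Err}(\hat p)=\int\|\hat p(\cdot|x)-p^\star(\cdot|x)\|_1^2\,P_X(dx).
$$
This is the mean squared $L^1$ distance between the corresponding histogram densities.

**Transformations.** A *transformation* is a Markov kernel that maps a label $y$ to $M$ pairs $(U_m,Z_m)$. The features $U_m$ lie in any measurable space. The targets $Z_m$ are real, with finite second moments. The pairs may be dependent.

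We apply the kernel independently to each $Y_i$. Least squares over a class $\mathcal G$ then gives
$$
\hat g\in\arg\min_{g\in\mathcal G}\sum_{i=1}^n\sum_{m=1}^M\big[Z_{im}-g(X_i,U_{im})\big]^2. \tag{1}
$$
We assume that a measurable minimizer exists. Transformations of a continuous response, including condensité, take this form when restricted to histogram densities.

Let $(U,Z)$ be one of the $M$ pairs, chosen uniformly. Write $\mathbb E_p$ for expectation when $Y\sim p$, and $\mathbb E_y$ when $Y=y$. Define
$$
g_p(u)=\mathbb E_p[Z\mid U=u],\qquad V(p)=\mathbb E_p\big(Z-g_p(U)\big)^2,\qquad \mathcal E_p(g)=\mathbb E_p\big(g(U)-g_p(U)\big)^2 .
$$
With covariates, the regression function is $g^\star(x,u)=g_{p^\star(\cdot|x)}(u)$, and the excess risk is $\mathcal E(g)=\mathbb E\,(g-g^\star)^2(X,U)$.

A transformation is *identifying* if distinct $p\in\Delta^\circ$ have regression functions that are not almost surely equal. Without this property, even a perfect fit does not determine the density.

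**Key idea.** Predicting the bits of $Y$ one after another is a transformation. Its weakness is that errors on nearly deterministic bits add up linearly, whereas errors on uncertain bits add up in squares. We therefore add noise to make the bits uncertain, after protecting the label with a code.

There are absolute constants $\eta\in(0,1/4)$ and $C$ with the following property (for example, Spielman, 1996). For every $L$ there is an encoder $\{0,1\}^L\to\{0,1\}^r$ with $L\le r\le CL$, and a decoder that corrects any $\lceil2\eta r\rceil$ flipped bits. Both run in time polynomial in $L$. We let the decoder return some label on every input.

The *noisy code transformation* generates its $M$ pairs independently given $Y$, each as follows.

1. Encode $Y$.
2. Pass through the $r$ bits, flipping each with probability $\eta$, and stop flipping once $\lceil2\eta r\rceil$ flips have occurred. Call the result $W$.
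3. Draw $J$ uniformly from $\{1,\dots,r\}$. Set $U=W_{<J}$, the first $J-1$ bits, and $Z=W_J$.

Any regressor $g$ with values in $[0,1]$ defines an estimate. Generate $r$ bits in turn, taking the next bit to be $1$ with probability $g(x,\text{bits so far})$, and decode. The law of the resulting label is $\hat p_g(\cdot|x)$.

**Illustration.** The table shows the order of the factor $\Gamma$ in the guarantee $\mathrm{Err}\le\Gamma\,\mathcal E(g)$, for three transformations with binary targets.

| Transformation | Feature $U$ | Target $Z$ | Factor $\Gamma$ |
|---|---|---|---|
| Binned condensité | uniform cell | $\mathbb 1\{U=Y\}$ | $k^2$ |
| Binary tree | prefix of $Y$ | next bit | $\log^2k$ |
| Noisy code | prefix of $W$ | next bit | $\log k$ |

### 3.2 Theoretical Main Results

**Attainable losses.** For this part, $k\ge2$ is any integer. A proper scoring rule has a concave entropy $H$ on $\Delta$, with divergence
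$$
D_H(p,q)=H(q)+H'(q;p-q)-H(p),
$$
where $H'$ is the directional derivative. Shannon entropy gives the Kullback–Leibler divergence, and $-k\|p\|_2^2$ gives the integrated squared error.

Call $H$ *attainable* if $V-H$ is affine for some transformation. In that case
$$
\mathcal E_p(g_q)=D_H(p,q)\qquad\text{for all }p\in\Delta,\ q\in\Delta^\circ,
$$
because $p\mapsto\mathbb E_p(Z-g_q(U))^2$ is the tangent to $V$ at $q$.

A covariate with finitely many values is described by a channel $K(y,x)=\mathbb P(X=x\mid Y=y)$. The channel $K$ is *less noisy* than $K'$ if
$$
\mathrm{KL}(qK\,\|\,q'K)\ge\mathrm{KL}(qK'\,\|\,q'K')\qquad\text{for all }q,q'\in\Delta .
$$
This is strictly weaker than $K'$ being a garbling of $K$.

**Theorem 1 (Attainable losses).** *For a continuous concave function $H$ on $\Delta$, the following are equivalent.*

*(i) $H$ is attainable.*

*(ii) For every law $p$ of $Y$, and all finite-valued covariates $X,X'$ such that the channel of $X$ is less noisy than that of $X'$,*
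$$
\mathbb E\,H\big(p(\cdot|X)\big)\le\mathbb E\,H\big(p(\cdot|X')\big).
$$

*(iii) There are an affine function $A$ and a finite measure $\mu$ on $\mathbb R^k\times\Delta$ such that*
$$
H(p)=A(p)-\int\frac{(a\cdot p)^2}{b\cdot p}\,\mu(da,db)\qquad\text{for all }p\in\Delta^\circ. \tag{2}
$$

A function on an interval is *operator convex* if it is convex, in the semidefinite order, on symmetric matrices of every size with spectrum in that interval.

**Corollary 1.** *(a) For $k=2$, a continuous $H$ is attainable if and only if $t\mapsto-H(t,1-t)$ is operator convex on $(0,1)$.*

*(b) Let $\varphi$ be convex and continuous on $[0,\infty)$. The entropy $-\int\varphi(f)$ of histogram densities $f$ on $k$ equal cells is attainable for every $k$ if and only if $\varphi$ is operator convex on $(0,\infty)$.*

*(c) The entropy $-\|p\|_2$ of the spherical score is not attainable for any $k\ge2$.*

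The density power divergences of Basu et al. (1998) have $\varphi(t)=t^\beta$ with $\beta>1$. By part (b), they are attainable at every resolution exactly when $\beta\le2$. The integrated squared error used by condensité is therefore the last member of this family with that property.

**The number of rows.** Let $N(\varepsilon)$ be the smallest size of a subset of $\mathcal G$ that lies within uniform distance $\varepsilon$ of every member of $\mathcal G$.

**Theorem 2 (Upper bounds).** *For the noisy code transformation, the following hold for every law of $(X,Y)$ and all $L,M,n\ge1$.*

*(a) Every regressor $g$ with values in $[0,1]$ satisfies $\mathrm{Err}(\hat p_g)\le CL\,\mathcal E(g)$.*

*(b) For every class $\mathcal G$ of such regressors and every $\varepsilon\ge0$, the estimator (1) satisfies*
$$
\mathbb E\,\mathrm{Err}(\hat p_{\hat g})\le C\Big[\Big(1+\frac LM\Big)\frac{\log N(\varepsilon)}n+L\inf_{g\in\mathcal G}\mathcal E(g)+L\varepsilon\Big].
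$$

In particular, let $\mathcal F$ be a finite class of conditional laws that contains $p^\star$, and let $\mathcal G$ consist of their regression functions. Then
$$
\mathbb E\,\mathrm{Err}(\hat p_{\hat g})\le C\Big(1+\frac LM\Big)\frac{\log|\mathcal F|}{n}. \tag{3}
$$
The next theorem shows that neither factor can be improved, even without covariates.

**Theorem 3 (Lower bounds).** *(a) Take any transformation with targets in $[0,1]$ and any map $g\mapsto\hat p_g$. If $\|\hat p_g-p\|_1^2\le\Gamma\,\mathcal E_p(g)$ for all $p\in\Delta$ and all $g$ with values in $[0,1]$, then $\Gamma\ge4L$.*

*(b) Take any identifying transformation with $M$ rows whose targets have finite fourth moments. There are laws $p$ and $q_n$ in $\Delta^\circ$ such that, for all sufficiently large $n$,*
$$
\|q_n-p\|_1^2\ge\frac cn\Big(1+\frac LM\Big),
$$
*and yet, on $n$ observations from $p$, least squares over $\{g_p,g_{q_n}\}$ selects $g_{q_n}$ with probability at least $0.15$.*

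## 4 Implementation

**Algorithm.** Fitting has two steps: generate $M$ noisy code rows per observation, and pass them to a regression routine with outputs clipped to $[0,1]$. Each row adds fewer than $r=O(d\log(1/h))$ bits to the covariates. A draw from $\hat p_g(\cdot|x)$ takes $r$ calls to $g$ and one decoding.

**Evaluation.** The density can also be evaluated with $r$ calls. Let $\kappa(w|y)$ be the law of $W$ given $Y=y$, and let $\hat P(w|x)$ be the law of the bits generated from $g$. Draw $W\sim\kappa(\cdot|y)$ and return
$$
\tilde p(y|x)=\hat P(W|x)\,/\,\kappa(W|y).
$$
The laws $\kappa(\cdot|y)$ have disjoint supports. Writing $P(\cdot|x)$ for the true law of $W$, we therefore have
$$
\sum_y\mathbb E\,\big|\tilde p(y|x)-p^\star(y|x)\big|\le\|\hat P(\cdot|x)-P(\cdot|x)\|_1 .
$$
The right side is the quantity that the proof of Theorem 2 bounds.

**Post-processing.** Suppose a transformation attains $H$. A fitted regressor $g$ need not equal any $g_q$. If $g$ is square integrable under every label, it can still be converted without loss, separately at each $x$.

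Let $\hat q$ minimize $q\mapsto\mathcal E_q(g)$ over $\Delta$. This function equals $-H$ up to an affine term, and its directional derivatives at $\hat q$ are nonnegative. Hence
$$
D_H(p,\hat q)\le\mathcal E_p(g)-\mathcal E_{\hat q}(g)\le \mathcal E_p(g)\qquad\text{for every }p\in\Delta .
$$
This is an instance of the Pythagorean inequality of Grünwald and Dawid (2004).

## 5 Discussion and Limitations

**Considerations for choosing $M$ and $h$.** In (3), the gain from additional rows saturates at $M$ of order $d\log(1/h)$. Beyond that point, the bound depends on the resolution and the response dimension only through the model. For Hölder densities, the binning bias can thus be made negligible with $O(d\log n)$ rows.

**Theoretical results.** Theorem 1 and Theorem 3(b) rest on one fact: a regression function is a ratio of two linear functions of the density. Averages of the resulting rational losses give the entropies in (2), including Shannon entropy. A single observation, however, contributes a rational loss of degree at most $2M$. Such a function can follow the logarithm over only $O(M)$ orders of magnitude.

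**Limitations.** The lower bounds are worst-case statements. The hard densities in Theorem 3(b) may range between $k^{-1/4}$ and $k^{1/4}$, and more restricted models may need fewer rows. That result concerns least squares and is asymptotic in $n$. Neither lower bound covers schemes that build new rows from an earlier fit.

The noisy code does not preserve smoothness in the response. Theorem 2 therefore does not imply that a given network architecture fits it more easily than it fits kernel targets. We have not optimized the constants or run experiments.

## 6 Conclusion

For responses resolved into $k$ cells, a single regression reproduces exactly those continuous entropies that respect the less noisy order. With $M$ rows per observation, the worst-case cost of least squares relative to the likelihood rate is of order $1+(\log k)/M$ under the best transformation. Multivariate responses are therefore within reach of a single regression, with a number of rows that is linear in their dimension.

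## A Glossary

| Symbol | Meaning |
|---|---|
| $\lambda$ | Law of $U$ when $Y$ is uniform |
| $b_y(u)$ | $\lambda$-density of $U$ given $Y=y$, chosen so that $\sum_yb_y(u)=k$ |
| $z_y(u)$ | A finite version of $\mathbb E_y[Z\mid U=u]$ |
| $a_y(u)$ | $b_y(u)\,z_y(u)$ |
| $\phi_{a,b}(p)$ | $(a\cdot p)^2/(b\cdot p)$, with $0/0=0$ |

In this notation, Bayes' rule gives
$$
g_p(u)=\frac{a(u)\cdot p}{b(u)\cdot p},\qquad V(p)=\mathbb E_pZ^2-\int\phi_{a(u),b(u)}(p)\,\lambda(du). \tag{4}
$$
The integrand is at most $\sum_yb_yz_y^2$, which is integrable. By dominated convergence, $V$ is continuous on $\Delta$ and differentiable on $\Delta^\circ$.

## B Proof of the Characterization

We first express the less noisy order through the functions $\phi_{a,b}$. We then show that these functions generate a closed cone and apply a separation argument. Finally, we build a transformation from the representing measure.

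### B.1 From (i) to (ii)

For a channel $K$, let
$$
I_K(q,v)=\sum_x\frac{(vK)_x^2}{(qK)_x},\qquad\text{so that}\qquad \chi^2(q'K\,\|\,qK)=I_K(q,q'-q).
$$
By Makur and Polyanskiy (2018, Theorem 1), replacing KL by $\chi^2$ in the definition of "less noisy" gives the same order.

The function $I_K$ is homogeneous in each argument. Adding a multiple of $q$ to $v$ changes it by an amount that does not depend on $K$. Values at a vector $q$ with zero entries are limits of the values at $q+\varepsilon\mathbf 1$. Hence $K$ is less noisy than $K'$ if and only if
$$
I_K(q,v)\ge I_{K'}(q,v)\qquad\text{for all }q\in(0,\infty)^k,\ v\in\mathbb R^k, \tag{5}
$$
and the inequality then extends to $q\in[0,\infty)^k$.

If $Y\sim p$ and $X$ has channel $K$, direct substitution gives
$$
\mathbb E\,\phi_{a,b}\big(p(\cdot|X)\big)=I_K(bp,ap), \tag{6}
$$
where the products are entrywise. Affine functions of $p(\cdot|X)$ have the same mean for every covariate. So (4), (5) and (6) show that (i) implies (ii).

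### B.2 From (ii) to (iii)

Let $\Theta$ be the compact set of pairs $(a,b)$ with $\sum_ya_y=0$, $\|a\|_2=1$ and $b\in\Delta$. Let $\mathcal C$ be the convex cone of functions on $\Delta^\circ$ of the form (2) with $\mu$ supported on $\Theta$. Since $\phi_{a+tb,b}-\phi_{a,b}$ is linear, $\mathcal C$ contains $-\phi_{a,b}$ for all $a\in\mathbb R^k$ and $b\in(0,\infty)^k$.

**The cone is closed under pointwise convergence.** Let $p_0$ be uniform and $v_y=(\delta_y-p_0)/(2k)$, so that $p_0\pm v_y\in\Delta^\circ$. On $\Theta$ we have $a\cdot p_0=0$, $a\cdot v_y=a_y/(2k)$ and $b\cdot p\le1$. Thus, for $G\in\mathcal C$ with measure $\mu$,
$$
\sum_y\big[2G(p_0)-G(p_0+v_y)-G(p_0-v_y)\big]\ge\frac{\mu(\Theta)}{2k^2}.
$$
Along a pointwise convergent net in $\mathcal C$, the masses are therefore eventually bounded, and a subnet of the measures converges weakly. For $p\in\Delta^\circ$ the integrand is continuous on $\Theta$, so the integrals converge. The affine parts then converge pointwise, and their limit is affine. Hence the limit of the net lies in $\mathcal C$.

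**Separation.** Suppose $H\notin\mathcal C$. By the Hahn–Banach theorem in the product topology, there is a finitely supported signed measure on $\Delta^\circ$ whose integral is positive on $H$ and nonpositive on $\mathcal C$. It annihilates affine functions. After scaling, it is therefore a difference $\nu-\nu'$ of probability measures with a common mean $p\in\Delta^\circ$. These satisfy
$$
\int H\,d\nu>\int H\,d\nu',\qquad \int\phi_{a,b}\,d\nu\ge\int\phi_{a,b}\,d\nu'\quad\text{for all }a\in\mathbb R^k,\ b\in(0,\infty)^k .
$$

For $x$ in the support of $\nu$, put $K(y,x)=\nu(\{x\})\,x_y/p_y$. This is a channel. When $Y\sim p$, its output $X$ has law $\nu$, and $p(\cdot|X)=X$. Define $K'$ from $\nu'$ in the same way.

By (5) and (6), the second inequality says that $K$ is less noisy than $K'$. The first inequality then contradicts (ii). So $H\in\mathcal C$, which gives (iii).

### B.3 From (iii) to (i)

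Let $p$ tend to $\delta_y$ within $\Delta^\circ$. Since $H$ is bounded, Fatou's lemma gives $\int a_y^2/b_y\,d\mu<\infty$. In particular, $\mu$-almost everywhere, $a_y=0$ whenever $b_y=0$.

Let $\tau>0$ exceed the total mass of $\mu$. Given $Y=y$, draw $(a,b)$ from the subprobability measure $\tau^{-1}b_y\,\mu(da,db)$ and output
$$
U=(a,b),\qquad Z=\sqrt\tau\,a_y/b_y .
$$
With the remaining probability, output a dummy feature and $Z=0$.

Then $\mathbb E_yZ^2=\int a_y^2/b_y\,d\mu$ is finite, and $V(p)=\mathbb E_pZ^2-\int\phi_{a,b}(p)\,d\mu$. So $V-H$ is affine on $\Delta^\circ$, and by continuity on $\Delta$. This proves Theorem 1. ∎

### B.4 Proof of Corollary 1

We use the following classical fact (Bhatia, 1997, Section V.4). A function on $(-1,1)$ is operator convex if and only if it equals an affine function plus
$$
\int_{[-1,1]}\frac{t^2}{1-st}\,\mu(ds)
$$
for a finite measure $\mu$. In particular, such a function extends holomorphically to the upper half-plane.

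After an affine change of variable, this representation has the form (2). That proves sufficiency in (a). For sufficiency in (b), apply it on $(0,k)$ to each term of $\int\varphi(f)=k^{-1}\sum_y\varphi(kp_y)$.

Conversely, restrict $\phi_{a,b}$ to a segment in $\Delta^\circ$. Up to an affine term, it is a nonnegative multiple of either $t^2$ or the reciprocal of a positive affine function. Both are operator convex. By (2), $-H$ is then operator convex along every such segment. This proves necessity in (a).

For necessity in (b), give the density the value $t$ on one cell and a common value on all others. It follows that
$$
t\mapsto\varphi(t)+(k-1)\Big[\varphi\Big(1+\frac{1-t}{k-1}\Big)-\varphi(1)\Big]
$$
is operator convex, and hence smooth, on $(0,k)$. Both summands are convex, so $\varphi$ has no kink at $1$. As $k\to\infty$, the function converges pointwise to $\varphi(t)+\varphi'(1)(1-t)$. Pointwise limits preserve operator convexity, which proves (b).

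For (c), restrict a transformation to two labels. By (a), $\sqrt{t^2+(1-t)^2}$ would extend holomorphically to the upper half-plane. This is impossible, because its square has a simple zero at $(1+i)/2$. ∎

## C Proof of the Upper Bounds

We first bound the $L^1$ error by a truncated sum of squared prediction errors. We then show that least squares controls this truncated sum. The truncation is what removes the factor $L$ when $M\ge L$.

Fix $g$. For one noisy codeword $W$, write
$$
g_j^\star=g^\star(X,W_{<j}),\qquad e_j=g(X,W_{<j})-g^\star_j,\qquad \Sigma=\sum_{j=1}^re_j^2,\qquad \mathcal A(g)=\mathbb E\min(1,\Sigma).
$$
Note that $\mathcal A(g)\le\mathbb E\Sigma=r\,\mathcal E(g)$.

### C.1 Controlling the error of the generated law

**Lemma 1.** $\mathrm{Err}(\hat p_g)\le C\,\mathcal A(g)$.

*Proof.* Work conditionally on $X=x$, and write $\mathcal A$ for the conditional mean of $\min(1,\Sigma)$. Let $P$ and $\hat P$ be the true and generated laws of the $r$ bits. Decoding $W$ always returns $Y$, so it suffices to show that $\|\hat P-P\|_1^2\le C\mathcal A$.

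Call step $j$ *balanced* if $g^\star_j\in[\eta/2,1-\eta/2]$. By the Chernoff bound, the cap on the flips is reached with probability at most $e^{-\eta r/3}$. Step $j$ is balanced whenever, given $W_{<j}$, the probability that the cap has already been reached is at most $1/2$. By Markov's inequality, the expected number of unbalanced steps is at most $2re^{-\eta r/3}\le4/\eta$.

Put $\xi_j=e_j/g_j^\star$ if $W_j=1$, and $\xi_j=-e_j/(1-g_j^\star)$ otherwise. Then $\xi_j\ge-1$, and
$$
\tfrac12\|\hat P-P\|_1=\mathbb E\Big(1-\prod_j(1+\xi_j)\Big)_+ .
$$
Among the steps $j$ with $\sum_{i\le j}e_i^2\le1$, let $B$ be the balanced ones and $B'$ the others. Whether $j$ belongs to either set is determined by $W_{<j}$. Moreover $\sum_{B\cup B'}e_j^2\le\min(1,\Sigma)$.

For $s,t\ge0$ we have $(1-st)_+\le(1-s)_++(1-t)_+$. Hence
$$
\Big(1-\prod_j(1+\xi_j)\Big)_+\le\mathbb 1\{\Sigma>1\}+\sum_{B'}(-\xi_j)_++\Big(1-\prod_B(1+\xi_j)\Big)_+ .
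$$

The first term has mean at most $\mathcal A\le\sqrt{\mathcal A}$.

For the second, $\mathbb E[(-\xi_j)_+\mid W_{<j}]\le|e_j|$. By the Cauchy–Schwarz inequality, its mean is at most $\sqrt{4\mathcal A/\eta}$.

The third term is at most
$$
\Big|\sum_B\xi_j\Big|+2\Big(\sum_B\xi_j^2\Big)^{1/2}.
$$
This is clear if $\sum_B\xi_j^2>1/4$. Otherwise it follows from $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$. At a balanced step, $\xi_j$ has conditional mean zero and conditional variance $e_j^2/(g_j^\star(1-g_j^\star))\le4e_j^2/\eta$. By orthogonality of martingale increments, the third term has mean at most $3\sqrt{4\mathcal A/\eta}$.

Add the three bounds, square, and integrate over $x$. ∎

Since $\mathcal A(g)\le r\,\mathcal E(g)$, this proves Theorem 2(a).

### C.2 The effect of $M$

For the rows of one observation, define
$$
\Lambda(g)=\frac rM\sum_{m=1}^M\Big[\big(Z_m-g(X,U_m)\big)^2-\big(Z_m-g^\star(X,U_m)\big)^2\Big].
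$$
Its mean is $r\,\mathcal E(g)$. Put $\theta=\frac18\min(1,M/r)$.

**Lemma 2.** $\mathbb E\,e^{-\theta\Lambda(g)}\le e^{-\theta\mathcal A(g)/8}$.

*Proof.* For one row, let $e=g-g^\star$. The loss difference is $\delta=e^2-2e(Z-g^\star)$, and $|\delta|\le\min(1,2|e|)$. Let $t=\theta r/M\le1/8$. Using $\exp(-s)\le1-s+s^2$ for $|s|\le1$, we get
$$
\mathbb E\big[\exp(-t\delta)\mid X,Y\big]\le\exp\Big(-t\,\mathbb E\big[e^2/2-2e(Z-g^\star)\mid X,Y\big]\Big).
$$
The rows are independent given $(X,Y)$, and $J$ is uniform. Let $D=\sum_je_j(W_j-g^\star_j)$. Raising the last display to the power $M$ and applying Jensen's inequality gives
$$
\mathbb E\,e^{-\theta\Lambda(g)}\le\mathbb E\exp\big(\mathbb E[2\theta D-\theta\Sigma/2\mid X,Y]\big)\le\mathbb E\exp(2\theta D-\theta\Sigma/2).
$$

The terms of $D$ are martingale differences for the filtration generated by $X$ and the bits of $W$. Hoeffding's lemma gives $\mathbb E\exp(4\theta D-2\theta^2\Sigma)\le1$. By the Cauchy–Schwarz inequality,
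$$
\mathbb E\,e^{-\theta\Lambda(g)}\le\big(\mathbb E\,e^{-(\theta-2\theta^2)\Sigma}\big)^{1/2}\le\big(\mathbb E\,e^{-\theta\Sigma/2}\big)^{1/2}.
$$
Finally, $e^{-\theta\Sigma/2}\le1-\frac\theta4\min(1,\Sigma)$. ∎

### C.3 Combining the Parts

We follow the exponential moment method of Zhang (2006). Let $\Lambda_n$ be the average of $\Lambda$ over the $n$ observations. Fix an $\varepsilon$-net of $\mathcal G$ of size $N(\varepsilon)$, and let $\tilde g$ be a member within $\varepsilon$ of $\hat g$.

By Lemma 2, each fixed $g$ satisfies $\mathbb E\exp\big(n\theta[\mathcal A(g)/8-\Lambda_n(g)]\big)\le1$. Summing over the net and applying Jensen's inequality gives
$$
\mathbb E\big[\mathcal A(\tilde g)/8-\Lambda_n(\tilde g)\big]\le\frac{\log N(\varepsilon)}{n\theta}.
$$
Both $\mathcal A$ and $\Lambda_n$ are $2r$-Lipschitz in the uniform norm. Since $\hat g$ minimizes $\Lambda_n$, we also have $\mathbb E\Lambda_n(\hat g)\le r\inf_{\mathcal G}\mathcal E$. Therefore
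$$
\mathbb E\,\mathcal A(\hat g)\le\frac{8\log N(\varepsilon)}{n\theta}+8r\inf_{\mathcal G}\mathcal E+18r\varepsilon .
$$
Lemma 1 now gives Theorem 2(b). ∎

## D Proof of the Lower Bounds

Part (a) is a martingale argument of the kind used for uniformly convex spaces (Pisier, 1975). Part (b) takes four steps. We prove an inequality for rational functions, and then define the sensitivity and the noise of least squares. Next we find a density at which the noise is large. Finally, we choose a direction in which to perturb that density.

### D.1 Arbitrary regressors

Fix a version of each $g_q$ with values in $[0,1]$. Since $\mathcal E_q(g_q)=0$, the assumed guarantee forces $\hat p_{g_q}=q$. Hence $\|q-p\|_1^2\le\Gamma\,\mathcal E_p(g_q)$ for all $p$ and $q$.

Let $Y$ be uniform, and let $p_l$ be its conditional law given its first $l$ bits. Then $\|p_l-p_{l-1}\|_1=1$. The sequence $g_{p_l}(U)=\mathbb E[Z\mid U,Y_{\le l}]$ is a martingale in $l$. Thus
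$$
L\le\Gamma\sum_{l=1}^L\mathbb E\big(g_{p_l}(U)-g_{p_{l-1}}(U)\big)^2\le\Gamma\operatorname{Var}Z\le\Gamma/4 .
$$
This proves Theorem 3(a). ∎

### D.2 Rational functions on a logarithmic scale

**Lemma 3.** *Let $R$ be a real rational function of degree at most $N$ with no pole in $(0,\infty)$, and let $\psi(t)=R(e^t)$. For every $T>0$,*
$$
\Big(\int_0^T\psi'\Big)^2\le7N\int_0^T\psi'^2 .
$$

*Proof.* Consider the symmetric kernel $(R(s)-R(t))/(s-t)$ on $[1,e^T]^2$. Write $R=A/B$ in lowest terms. The quotient $(A(s)B(t)-A(t)B(s))/(s-t)$ is a polynomial of degree less than $N$ in $s$, so the kernel has rank at most $N$.

Its trace is $\int_1^{e^T}R'=\int_0^T\psi'$. After an exponential change of variables, its squared Hilbert–Schmidt norm is
$$
\iint_{[0,T]^2}\frac{(\psi(s)-\psi(t))^2}{4\sinh^2((s-t)/2)}\,ds\,dt\le\int_{\mathbb R}\frac{w^2\,dw}{4\sinh^2(w/2)}\int_0^T\psi'^2=\frac{2\pi^2}3\int_0^T\psi'^2 .
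$$
Here we used $\int_0^{T-w}(\psi(t+w)-\psi(t))^2\,dt\le w^2\int_0^T\psi'^2$ for $0\le w\le T$. The squared trace is at most the rank times the squared Hilbert–Schmidt norm. ∎

### D.3 Sensitivity and noise

For $\alpha\in\mathbb R^k$, put $P_y=e^{\alpha_y}$, $|P|=\sum_yP_y$ and $p=P/|P|$. Write $\partial_y$ for $\partial/\partial\alpha_y$. As functions of $u$, define
$$
\omega=\sum_yP_yb_y,\qquad \pi_y=P_yb_y/\omega,\qquad \gamma_y=\pi_y(z_y-g_p).
$$
By (4), $\partial_yg_p=\gamma_y$. The loss of one observation and its negative gradient are
$$
\ell=\frac1{2M}\sum_m\big(Z_m-g_p(U_m)\big)^2,\qquad \zeta_y=-\partial_y\ell=\frac1M\sum_m\big(Z_m-g_p(U_m)\big)\gamma_y(U_m).
$$

Fix the rows and all coordinates except $\alpha_y$. By (4), $\ell$ is a rational function of $P_y$ of degree at most $2M$, with no positive pole. Lemma 3 gives
$$
\Big(\int_0^T\zeta_y\,d\alpha_y\Big)^2\le14M\int_0^T\zeta_y^2\,d\alpha_y . \tag{7}
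$$
This holds for every realization of the rows, which is why their dependence does not matter.

Define the sensitivity $S$ and the noise $Q$ by
$$
S=\sum_yP_y\,\mathbb E_y\zeta_y=\int\omega\|\gamma\|_2^2\,d\lambda,\qquad Q=\sum_yP_y\,\mathbb E_y\zeta_y^2 .
$$
We have $\|\gamma(U)\|_1\le2\,\mathbb E_p[|Z|\mid U]$. The fourth moment assumption therefore makes $S$ and $Q$ finite, and bounded for $\alpha$ in a compact set. Also $S>0$, since otherwise all laws would share one regression function.

**Lemma 4.** *Let $G=S/\sqrt{|P|}$. Then $\|\nabla\log G\|_2\le6$.*

*Proof.* The integrand of $S$ is $F=\omega^{-1}\sum_y(P_yb_y)^2(z_y-g_p)^2$. Differentiating gives
$$
\partial_yF=2\omega\gamma_y^2-\pi_yF-2\omega(\pi\cdot\gamma)\gamma_y .
$$
As vectors in $y$, the three terms have Euclidean norms at most $2F$, $F$ and $2F$. We may therefore differentiate under the integral, and $\|\nabla S\|_2\le5S$. Finally, $\nabla\log|P|=p$ has norm at most $1$. ∎

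### D.4 Choosing the density

**Lemma 5.** *Let $k\ge64$ and $T=\frac14\ln k$. There is $\alpha\in[0,T]^k$ with $Q/G^2\ge cT/M$.*

*Proof.* Let $\rho$ be the supremum of $Q/G^2$ over the cube. Draw the coordinates $\alpha_y$ independently with density $e^{-t}/\beta$ on $[0,T]$, where $\beta=1-e^{-T}\in[1/2,1]$. For any integrable function $\Phi$ of $\alpha$,
$$
\mathbb E\int_0^T\Phi\,d\alpha_y=\beta\,\mathbb E[P_y\Phi]. \tag{8}
$$
Thus $\mathbb E|P|\ge kT$ and $\operatorname{Var}|P|\le e^T\,\mathbb E|P|$. Chebyshev's inequality gives $\mathbb E\sqrt{|P|}\ge c\sqrt{kT}$.

Now draw a label $y$ uniformly, and draw rows from $y$, independently of $\alpha$. Denote the joint expectation by $\bar{\mathbb E}$. Below, integrals and the $L^2$ norm $\|\cdot\|$ are taken over $\alpha_y\in[0,T]$. Put $O=\int|\partial_y\log G|$. By (8) and Lemma 4,
$$
\bar{\mathbb E}\int\frac{\zeta_y}G=\frac\beta k\,\mathbb E\sqrt{|P|}\ge c\sqrt{\frac Tk},\qquad
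\bar{\mathbb E}\Big\|\frac{\zeta_y}G\Big\|^2\le\frac\rho k,\qquad
\bar{\mathbb E}\,O\le\frac{e^T}k\cdot6\sqrt k=6e^{-T}. \tag{9}
$$

We claim that
$$
\int\frac{\zeta_y}G\le\Big[3\sqrt{14M}+2\sqrt T\min(O,1)\Big]\,\Big\|\frac{\zeta_y}G\Big\| . \tag{10}
$$
If $O>1$, this is the Cauchy–Schwarz inequality. If $O\le1$, let $G_0$ be the value of $G$ at $\alpha_y=0$. Then $G\le3G_0$ and $|1-G/G_0|\le2O$ on $[0,T]$. Write
$$
\frac{\zeta_y}G=\frac{\zeta_y}{G_0}+\frac{\zeta_y}G\Big(1-\frac G{G_0}\Big).
$$
Apply (7) to the first term and the Cauchy–Schwarz inequality to the second. This proves (10).

Take expectations in (10), using (9), the Cauchy–Schwarz inequality and $\min(O,1)^2\le O$. The result is
$$
c\sqrt{T/k}\le\Big(3\sqrt{14M}+2\sqrt{6Te^{-T}}\Big)\sqrt{\rho/k}.
$$
Since $Te^{-T}\le1$, we obtain $\rho\ge cT/M$. ∎

### D.5 Combining the Parts

For signs $\epsilon\in\{-1,1\}^k$, consider the laws $p_t$ proportional to $P_ye^{t\epsilon_y}$. At $t=0$, the derivative of the regression function is $\epsilon\cdot\gamma$. The derivative of $p_t$ has $L^1$ norm $v=1-(\epsilon\cdot p)^2$. Put
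$$
s=\mathbb E_p\big(\epsilon\cdot\gamma(U)\big)^2,\qquad\sigma^2=\mathbb E_p(\epsilon\cdot\zeta)^2 .
$$

**Choosing the direction.** We show that some $\alpha$ and $\epsilon$ satisfy
$$
s>0\qquad\text{and}\qquad\frac{v^2\sigma^2}{s^2}\ge c\Big(1+\frac LM\Big). \tag{11}
$$

First take $p$ uniform and signs that sum to zero, so that $v=1$. Conditioning on $U$ shows that $s=\mathbb E_p[\epsilon_Y(\epsilon\cdot\zeta)]$, and hence $s\le\sigma$. If $s$ were zero, then by (4) the law with entries $p_y(1+\epsilon_y/2)$ would have regression function $g_p$. The transformation is identifying, so $s>0$. This choice gives a ratio of at least $1$, which settles (11) for $k<64$.

For $k\ge64$, take $\alpha$ from Lemma 5 and let the signs be independent and uniform. We use the standard inequality
$$
\mathbb E_\epsilon(\epsilon\cdot w)^2(\epsilon\cdot w')^2\le3\|w\|_2^2\|w'\|_2^2 .
$$
Under $p$, the feature $U$ has density $\omega/|P|$. It follows that $\mathbb E_\epsilon s^2\le3(S/|P|)^2$. Moreover $v^2\ge1-2(\epsilon\cdot p)^2$ and $\|p\|_2^2\le k^{-3/4}\le1/12$, so
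$$
\mathbb E_\epsilon[v^2\sigma^2]\ge\big(1-6\|p\|_2^2\big)\,\mathbb E_p\|\zeta\|_2^2\ge\frac Q{2|P|}.
$$
If $s=0$, then $\sigma=0$ as well. Some choice of signs therefore has $s>0$ and
$$
\frac{v^2\sigma^2}{s^2}\ge\frac{Q}{6G^2}\ge\frac{cL}M .
$$
The better of the two choices satisfies (11).

**The two-point model.** Let $t=2\sigma/s$ and $q_n=p_{t/\sqrt n}$. Then
$$
n\|q_n-p\|_1^2\to\frac{4v^2\sigma^2}{s^2},
$$
so (11) gives the claimed separation.

Let $e_n=g_{q_n}-g_p$. The function $\sqrt n\,e_n$ converges pointwise to $t\,\epsilon\cdot\gamma$, and it is dominated by a multiple of $\mathbb E_p[|Z|\mid U]$. It therefore converges in $L^4$.

The least-squares criterion at $g_{q_n}$ minus its value at $g_p$, divided by $M$, equals
$$
\sum_{i=1}^n\frac1M\sum_{m=1}^M\Big[e_n(U_{im})^2-2e_n(U_{im})\big(Z_{im}-g_p(U_{im})\big)\Big].
$$
The quadratic part converges in probability to $t^2s$. In the linear part, the contributions of the observations are independent and centered. Replacing $e_n$ there by $t\,\epsilon\cdot\gamma/\sqrt n$ therefore changes the sum by $o(1)$ in $L^2$.

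By the central limit theorem, the whole difference converges in law to $\mathcal N(t^2s,\,4t^2\sigma^2)$. Since $t=2\sigma/s$, the mean of this law equals its standard deviation. The probability that least squares selects $g_{q_n}$ thus tends to $\mathbb P(\mathcal N(0,1)>1)>0.15$. This proves Theorem 3(b). ∎
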